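\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bx}{\mathbf{x}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}\newcommand{\bSig}{\boldsymbol{\Sigma}}
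\newcommand{\I}{\mathbb{I}}\newcommand{\cX}{\mathcal{X}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cK}{\mathcal{K}}\newcommand{\wh}{\widehat}
\setlist[enumerate]{label=(\roman*)}

\title{\bf Heterogeneous Extreme Quantile Treatment Effects without Positivity:
Sharp Limit Theory for the Tail Quantile Score Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Cai, Wang, Shi and Tang recently based inference on conditional extreme quantile
treatment effects (CEQTEs) on a functional central limit theorem for an
inverse-probability-weighted (IPW) tail quantile score process. They assumed a propensity
score bounded away from zero and one. We show that their theorem holds if and only if the
inverse propensity score is integrable, and we obtain stable L\'evy limits beyond this
boundary. We also give necessary and sufficient conditions for Brownian approximation at
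polynomial and logarithmic rates. Under the original assumptions, the best possible error has
exact order $k_n^{-1/2}\log k_n$, where $k_n$ is the tail sample size. We then prove a
Bahadur representation that is uniform over all intermediate quantile levels and needs no
density, no max-domain of attraction and no finite variance of the weights. Asymptotic
normality of the CEQTE estimator follows without positivity, without a consistent propensity
model and without the restriction $k_n=o(n^{1/2})$. Finally, we construct confidence
intervals that remain valid after data-driven selection among thresholds with negligible
bias, and a selection rule that adapts to the unknown second-order index.
\end{abstract}

\noindent{\it Keywords:} Bahadur representation; Extreme value index; Limited overlap; Strong
approximation; Threshold selection

\section{Introduction}

The consequences of an intervention are often most serious among the largest outcomes, such as
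the highest wages or medical costs, and they may differ from one subpopulation to another. The
conditional extreme quantile treatment effect (CEQTE) measures such consequences. Estimating it
from observational data is hard for two reasons. Few observations fall in the tail, and some
subpopulations rarely receive one of the treatments. It is therefore important to know how much
overlap between the treatment groups is needed, and how much of the sample may be used.

Marginal extremal quantile treatment effects were studied by Zhang (2018), and by Deuber et al.\
(2024) with extrapolation. Wang et al.\ (2026a) introduced a conditional method, building on
the extremal quantile regression of Chernozhukov (2005) and Wang et al.\ (2012). They fit
inverse-probability-weighted (IPW) linear regression quantiles at the levels $1-i/n$,
$m_n\le i\le k_n$, estimate the extreme value index (EVI) from the fits, and extrapolate. Their
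main theorem states that the IPW tail quantile score process converges to a Brownian motion
when the propensity score is bounded away from zero and one. Their results for the estimators
further require a propensity estimator with uniform error $o_p(n^{-1/4})$, together with
$k_n=o(n^{1/2})$ and $m_n/k_n^{1/2}\to\infty$. They list limited overlap and inference after
threshold selection as open problems.

Later work keeps the positivity condition. Wang et al.\ (2026b) estimate conditional extreme
effects by kernel localization, with a polynomial rate for the propensity estimator. Carl et
al.\ (2026) approximate the marginal IPW tail quantile process by a Gaussian process in every
max-domain of attraction, with error $o_p(1)$, when the propensity score is estimated at rate
$o_p(k_n^{-1/2})$. Weak overlap has been analyzed for means (Khan and Tamer, 2010; Ma and Wang,
2020) and for marginal quantiles (Avella-Medina et al., 2025), where slower rates and stable
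limits appear. Outside causal inference, Zhang et al.\ (2026) give a Bahadur representation for
a single high regression quantile of a time series, assuming a differentiable density.

In this paper, we determine the exact scope of the theorem of Wang et al.\ (2026a) and carry the
gain through to their estimator. Theorem~\ref{th1} shows that the Brownian limit holds if and
only if the inverse propensity score is integrable. It also characterizes when polynomial and
logarithmic approximation rates are available, shows that the logarithmic rate cannot be
improved, and gives stable limits under weaker overlap. Theorem~\ref{th2} expands the regression
quantiles at all intermediate levels at once, and Proposition~\ref{pr2} gives a necessary and
sufficient condition on the outcome distribution for such an expansion at one level.
Theorem~\ref{th3} gives the limit law of the CEQTE estimator with the conditions on $k_n$ and
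$m_n$ above replaced by $k_n=o(n)$ and $m_n\to\infty$, and with a propensity model that may be
wrong. Theorem~\ref{th4} treats data-driven thresholds.

Section~\ref{s2} sets out the model and the estimators, and Section~\ref{s3} states the results.
Section~\ref{s4} works through two examples, and Section~\ref{s5} discusses what remains open.
All proofs are in the Supplementary Materials at the end of the paper.

\section{Model and Estimation}\label{s2}

We observe independent copies $(Y_s,\bX_s,T_s)$, $s=1,\dots,n$, of $(Y,\bX,T)$. The treatment
$T$ is binary, with potential outcomes $Y(0)$ and $Y(1)$. The confounder vector $\bX$ has first
coordinate one and takes values in a compact set $\cX\subset\mathbb R^d$. Write
$\pi_j(\bx)=P(T=j\mid\bX=\bx)$, and let $Q_{Y(j)|\bx}$ be the conditional quantile function of
$Y(j)$. For $\bx_0\in\cX$ and $p_n\to1$, the CEQTE is
\[
\Delta=Q_1-Q_0,\qquad Q_j=Q_{Y(j)|\bx_0}(p_n).
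\]
We allow general weights $\omega_j=\I(T=j)w_j(\bX)$ with $w_j\ge0$, and write $\omega_{s,j}$ for
their sample values. The IPW choice is $w_j=1/\pi_j$, defined when $\pi_j(\bX)>0$ almost surely.
A rank condition takes the place of positivity.

\begin{assumption}\label{a1}
(i) $Y=Y(T)$. (ii) $\{Y(0),Y(1)\}$ is independent of $T$ given $\bX$. (iii) For $j=0,1$,
$E\omega_j<\infty$ and $E(\omega_j\bX\bX^\top)$ is positive definite.
\end{assumption}

\subsection{Weighted regression quantiles at intermediate levels}

\begin{assumption}\label{a2}
There is $\alpha_0\in(0,1/2]$ such that, for $0<\alpha\le\alpha_0$, $\bx\in\cX$ and $j=0,1$,
\[
Q_{Y(j)|\bx}(1-\alpha)=\bx^\top\bbeta_j(1-\alpha),\qquad
P\{Y(j)>\bx^\top\bbeta_j(1-\alpha)\mid\bX=\bx\}=\alpha .
\]
\end{assumption}

This is the model of Wang et al.\ (2026a). The second equality excludes atoms in the upper tail.
It is implicit in their work, since it is what centers the quantile score. With
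$\rho_\tau(y)=y\{\tau-\I(y\le0)\}$, let $\wh\bbeta_j(\tau)$ be any measurable minimizer over
$\bb\in\mathbb R^d$ of
\begin{equation}\label{obj}
\sum_{s=1}^n\wh\omega_{s,j}(1+\eta_{s,j})\,\rho_\tau(Y_s-\bX_s^\top\bb).
\end{equation}
The factor $\wh\omega_{s,j}$ is computed without the outcomes, while $\eta_{s,j}$ may depend on
all the data. Let $\cG_n$ be the $\sigma$-field generated by $(\bX_s,T_s)$, $s\le n$.

\begin{assumption}\label{a3}
For some $r>1$, $E\omega_j^r<\infty$ for $j=0,1$. The $\wh\omega_{s,j}$ are nonnegative and
$\cG_n$-measurable, vanish when $T_s\ne j$, and satisfy
\[
\varepsilon_n:=\max_j\Big(\frac1n\sum_{s=1}^n|\wh\omega_{s,j}-\omega_{s,j}|^r\Big)^{1/r}
\overset{p}{\to}0 .
\]
There are constants $\eta_n\to0$ with $P(\max_{s,j}|\eta_{s,j}|\le\eta_n)\to1$.
\end{assumption}

\begin{remark}\label{r1}
When a propensity model is fitted to the treatments and confounders, $\eta_n=0$. The fitted
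weights may then converge arbitrarily slowly, and their limit $w_j$ need not be $1/\pi_j$.
Constant weights are allowed. That a correct conditional model tolerates incorrect weights is
well known at fixed levels (Wooldridge, 2007). The setting of Wang et al.\ (2026a), including
propensity estimators that use the outcomes, is the case of bounded weights with
$\wh\omega_{s,j}=\omega_{s,j}$ and $\eta_n=n^{-1/4}$.
\end{remark}

\subsection{Extrapolation to the extreme level}

Fix an integer $m_n\ge2$. For $k>m_n$, put $J_k=\int_{m_n-1}^k\log(k/u)\,du$ and
$\Lambda_k=\log[k/\{n(1-p_n)\}]$. The conditional Hill-type estimators of Wang et al.\ (2026a),
which they label HC, are
\begin{gather*}
\wh\gamma_{j,k}(\bx)=\frac1{J_k}\sum_{i=m_n}^k
\log\frac{\bx^\top\wh\bbeta_j(1-i/n)}{\bx^\top\wh\bbeta_j(1-k/n)},\\
\wh Q_{j,k}=\exp\{\Lambda_k\wh\gamma_{j,k}(\bx_0)\}\,\bx_0^\top\wh\bbeta_j(1-k/n),\qquad
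\wh\Delta_k=\wh Q_{1,k}-\wh Q_{0,k}.
\end{gather*}
They may be defined arbitrarily if a fitted quantile is not positive. In the results below this
event has probability tending to zero.

\section{Large Sample Properties}\label{s3}

Throughout, $k_n\to\infty$ and $k_n/n\to0$. A statement about one treatment group uses the
assumptions for that group only.

\subsection{Sharp limit theory for the tail quantile score process}

For $0<u\le n\alpha_0$, let
\[
\bS_{n,j}(u)=\sum_{s=1}^n\omega_{s,j}
\Big[\I\Big\{Y_s>\bX_s^\top\bbeta_j\Big(1-\frac un\Big)\Big\}-\frac un\Big]\bX_s,
\]
and set $\bS_{n,j}(0)=\mathbf 0$. The tail quantile score process is
$\bV_{n,j}(t)=k_n^{-1/2}\bS_{n,j}(k_nt)$, $t\in[0,1]$. When $E\omega_j^2<\infty$, put
$\bSig_j=E(\omega_j^2\bX\bX^\top)$. A $\bSig$-Brownian motion is a continuous centered Gaussian
process with covariance $(t_1\wedge t_2)\bSig$.

\begin{theorem}\label{th1}
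Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item If $E\omega_j^2<\infty$, then $\bV_{n,j}$ converges weakly in $\ell^\infty([0,1])^d$ to a
$\bSig_j$-Brownian motion. If $E\omega_j^2=\infty$, then $\|\bV_{n,j}(1)\|\to\infty$ in
probability.
\item Let $E\omega_j^2<\infty$, and let $g(u)=(1+u)^{1/r}$ with $r>2$, or $g(u)=\log(2+u)$. On
an enlarged probability space there exist $\bSig_j$-Brownian motions $\bB_{n,j}$ with
\begin{equation}\label{kmt}
\sup_{0\le u\le k_n}\frac{\|\bS_{n,j}(u)-\bB_{n,j}(u)\|}{g(u)}=O_p(1)
\end{equation}
if and only if $E\omega_j^r<\infty$ in the first case, and if and only if
$E\exp(c\omega_j)<\infty$ for some $c>0$ in the second.
\item Let $E\omega_j^2<\infty$. There is $c>0$ such that, for every choice of $\bSig_j$-Brownian
motions $\bB_{n,j}$,
\[
P\Big\{\sup_{0\le u\le k_n}\|\bS_{n,j}(u)-\bB_{n,j}(u)\|\ge c\log k_n\Big\}\to1 .
\]
\item Suppose that $b_m^{-1}\sum_{s\le m}\{\omega_{s,j}\bX_s-E(\omega_j\bX)\}$ converges, as
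$m\to\infty$, to a $q$-stable law that is not a point mass, where $1<q<2$. Then the
right-continuous version of $b_{k_n}^{-1}\bS_{n,j}(k_n\,\cdot)$ converges in the Skorokhod $J_1$
topology on $[0,1]$ to the L\'evy process with that law at time one.
\end{enumerate}
If both groups satisfy the moment condition in (i) or (ii), the conclusion holds jointly, with
independent Brownian motions.
\end{theorem}

\begin{remark}
For IPW weights, $E\omega_j^r=E\{\pi_j(\bX)^{1-r}\}$. The conclusion of Theorem~1 of Wang et
al.\ (2026a) therefore holds \emph{if and only if} $E\{1/\pi_j(\bX)\}<\infty$. Under their
positivity condition the weights are bounded. Parts (ii) and (iii) then show that the smallest
attainable uniform distance between $\bV_{n,j}$ and a copy of its limit has exact order
$k_n^{-1/2}\log k_n$, for every intermediate sequence $k_n$.
\end{remark}

\begin{remark}
Poisson and Gaussian couplings of tail and local empirical processes are classical (Mason, 1988;
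J.\,H.\,J. Einmahl, 1997). The rates in (ii), and the arguments for their sharpness, are modeled
on the theory for partial sums (Koml\'os et al., 1975, 1976). A direct Poisson coupling of
$\bS_{n,j}$ leaves a random drift of size $k_n/\sqrt n$, which can be far larger than
$\log k_n$. We absorb this drift into the Brownian motion by a change of measure.
\end{remark}

Let $\wh\bS_{n,j}$ be defined as $\bS_{n,j}$, with $\wh\omega_{s,j}$ in place of $\omega_{s,j}$.

\begin{proposition}\label{pr1}
Under Assumptions \ref{a1}--\ref{a3} with $r\ge2$, there is a constant $C$ such that
\[
E\Big\{\sup_{v\le u}\|\wh\bS_{n,j}(v)-\bS_{n,j}(v)\|^2\,\Big|\,\cG_n\Big\}\le Cu\varepsilon_n^2,
\qquad 0\le u\le n\alpha_0 .
\]
In particular, $k_n^{-1/2}\wh\bS_{n,j}(k_n\,\cdot)$ has the same Brownian limit as $\bV_{n,j}$.
\end{proposition}

\subsection{Bahadur representation at all intermediate levels}

To pass from the score to the estimator, we ask that the coefficient curve be locally close to
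a straight line.

\begin{assumption}\label{a4}
There are scalars $a_j(\alpha)>0$, vectors $\bH_j(\alpha)$, constants $0<c_0<C_0$ and a function
$e(\alpha)\to0$ as $\alpha\downarrow0$ such that, for small $\alpha$ and $j=0,1$, we have
$c_0\le\bx^\top\bH_j(\alpha)\le C_0$ on $\cX$ and
\[
\Big\|\frac{\bbeta_j(1-\alpha+z\alpha)-\bbeta_j(1-\alpha)}{a_j(\alpha)}-z\bH_j(\alpha)\Big\|
\le C_0z^2+e(\alpha),\qquad |z|\le\tfrac12 .
\]
\end{assumption}

For instance, let $\bbeta_j(\tau)=\bb+Q(\tau)\bH$ with $\bx^\top\bH>0$ on $\cX$. If
$(1-\tau)|Q''(\tau)|/Q'(\tau)$ is bounded near one, which is the Cs\"org\H{o}--R\'ev\'esz
condition, then Taylor's theorem gives Assumption~\ref{a4} with $a_j(\alpha)=\alpha Q'(1-\alpha)$
and $e=0$. This covers Pareto, normal and uniform tails. It also covers
$Q(1-\alpha)=2\log(1/\alpha)+\sin\log(1/\alpha)$, which lies in no max-domain of attraction.
Define
\begin{gather*}
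\wh\bM_j(i)=\frac1n\sum_{s=1}^n\frac{\wh\omega_{s,j}\bX_s\bX_s^\top}{\bX_s^\top\bH_j(i/n)},
\qquad e_n(i)=e(i/n)+\eta_n,\\
\bR_{n,j}(i)=\frac{i}{a_j(i/n)}\Big\{\wh\bbeta_j\Big(1-\frac in\Big)-\bbeta_j\Big(1-\frac
in\Big)\Big\}-\wh\bM_j(i)^{-1}\wh\bS_{n,j}(i).
\end{gather*}

\begin{theorem}\label{th2}
Let Assumptions \ref{a1}--\ref{a4} hold and let $m_n\to\infty$. Fix $\nu_1>\max(1/4,1/r)$ and
$\nu_2>\max(1/4,1/r^2)$. There are a constant $C$ and events $\cE_n$ with $P(\cE_n)\to1$ such
that, for all integers $m_n\le i\le k_n$,
\begin{equation}\label{bah}
\|\bR_{n,j}(i)\|\,\I_{\cE_n}\le C\{i^{\nu_1}+ie_n(i)\},\qquad
E\{\|\bR_{n,j}(i)\|\,\I_{\cE_n}\}\le C\{i^{\nu_2}+ie_n(i)\}.
\end{equation}
\end{theorem}

For $r\ge4$, the uniform bound has an exponent arbitrarily close to the Bahadur--Kiefer exponent
$1/4$. Neither bound contains $\log n$, and this is why $m_n$ may grow arbitrarily slowly. If
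$r>2$ and $k_n^{-1/2}\max_{i\le k_n}ie_n(i)\to0$, the remainder is $o_p(k_n^{1/2})$ uniformly, as
in Theorem~2 of Wang et al.\ (2026a). Some control of the departure from linearity cannot be
avoided, as the next result shows.

\begin{proposition}\label{pr2}
Let Assumptions \ref{a1}--\ref{a3} hold with $r=2$ and $k_n^{1/2}\eta_n\to0$. Let $a_n>0$, let
$\bx^\top\bH>0$ on $\cX$, and put $\bM=E\{\omega_j\bX\bX^\top/(\bX^\top\bH)\}$. Then
\begin{equation}\label{one}
\frac{\sqrt{k_n}}{a_n}\Big\{\wh\bbeta_j\Big(1-\frac{k_n}n\Big)-\bbeta_j\Big(1-\frac{k_n}n\Big)
\Big\}=\bM^{-1}\bV_{n,j}(1)+o_p(1)
\end{equation}
if and only if, for every real $z$,
\begin{equation}\label{smir}
\bth_n(z):=\frac{\sqrt{k_n}}{a_n}\Big\{\bbeta_j\Big(1-\frac{k_n-z\sqrt{k_n}}n\Big)
-\bbeta_j\Big(1-\frac{k_n}n\Big)\Big\}\to z\bH .
\end{equation}
\end{proposition}

Condition \eqref{smir} is a regression version of the criterion of Smirnov (1952) for order
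statistics; see Knight (1998) for related conditions in median regression.

\subsection{Limit laws of the EVI and CEQTE estimators}

\begin{assumption}\label{a5}
For $j=0,1$, there are $\gamma_j>0$ and $\bH_j$, with $\bx^\top\bH_j>0$ on $\cX$, such that
$\|\alpha^{\gamma_j}\bbeta_j(1-\alpha)-\bH_j\|\le A(\alpha)$ for small $\alpha$. Here $A$ is
nondecreasing and $A(\alpha)\to0$ as $\alpha\downarrow0$.
\end{assumption}

This is weaker than the second-order condition of Wang et al.\ (2026a). Their condition has a
negative second-order index, so it gives
$Q_{Y(j)|\bx}(1-1/v)=h(\bx)v^{\gamma_j}[1+O\{A_{Y(j)|\bx}(v)\}]$ with $h(\bx)>0$, where
$A_{Y(j)|\bx}$ is their rate function (de Haan and Ferreira, 2006, Section 2.3). Applying this at
$d$ linearly independent points gives Assumption~\ref{a5} with $A(\alpha)$ of order
$\max_j|A_{Y(j)|\bx_0}(1/\alpha)|$. Put
\[
A_n(k)=A(2k/n)+\eta_n,\qquad \bM_j=E\Big(\frac{\omega_j\bX\bX^\top}{\bX^\top\bH_j}\Big),\qquad
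\bc_j(\bx)=\frac{\gamma_j\bM_j^{-1}\bx}{\bx^\top\bH_j}.
\]
When $r\ge2$, put also $v_j^2=\bc_j(\bx_0)^\top\bSig_j\bc_j(\bx_0)$ and
$s_n^2=v_1^2Q_1^2+v_0^2Q_0^2$.

\begin{theorem}\label{th3}
Let Assumptions \ref{a1}--\ref{a3} and \ref{a5} hold, with $m_n\to\infty$ and $m_n/k_n\to0$.
Write $k=k_n$.
\begin{enumerate}
\item If $r\ge2$ and $\sqrt kA_n(k)\to0$, then
$\sqrt k\{\wh\gamma_{j,k}(\cdot)-\gamma_j\}\rightsquigarrow\bc_j(\cdot)^\top\bN_j$ in
$\ell^\infty(\cX)$, jointly for $j=0,1$, with independent $\bN_j\sim\mathcal N(\mathbf
0,\bSig_j)$. If also $\Lambda_k\to\infty$ and $\Lambda_k=o(\sqrt k)$, then
\[
\frac{\sqrt k\,(\wh\Delta_k-\Delta)}{\Lambda_ks_n}\xrightarrow{D}\mathcal N(0,1).
\]
\end{enumerate}
In the next two parts, let $\wh\omega_{s,j}=\omega_{s,j}$ and $m_n\le\sqrt k$.
\begin{enumerate}[resume]
\item If $E\omega_j^{3/2}<\infty=E\omega_j^2$ and $\sqrt kA_n(k)\to0$, then
$\sqrt k\sup_{\bx\in\cX}|\wh\gamma_{j,k}(\bx)-\gamma_j|\to\infty$ in probability.
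\item Under the hypothesis of Theorem~\ref{th1}(iv), if $kA_n(k)=o(b_k)$, then
$(k/b_k)\{\wh\gamma_{j,k}(\cdot)-\gamma_j\}\rightsquigarrow\bc_j(\cdot)^\top\bN_j^*$ in
$\ell^\infty(\cX)$ for a nonconstant $q$-stable vector $\bN_j^*$. If also $\Lambda_k\to\infty$
and $\Lambda_k=o(k/b_k)$, then
$k(\wh Q_{j,k}/Q_j-1)/(b_k\Lambda_k)\xrightarrow{D}\bc_j(\bx_0)^\top\bN_j^*$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Remark~\ref{r1}, part (i) covers the setting of Theorem~3 of Wang et al.\ (2026a). Their
condition $k_n=o(n^{1/2})$ is the condition $\sqrt{k_n}\eta_n\to0$, which is void when the
weights are fitted without the outcomes. The wider range matters in practice: their simulations
include $n=1000$, $k_n=200$ and $m_n=10$. In their notation $v_j^2=\gamma_j^2\sigma_j^2(\bx_0)$.
If $Q_1/Q_0\to\varpi$, then $s_n^2/\max_jQ_j^2$ tends to
$v_1^2\min(1,\varpi^2)+v_0^2\min(1,\varpi^{-2})$. This corrects the CEQTE variance printed there,
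which omits the factors $\gamma_j^2$ and interchanges the groups.
\end{remark}

\subsection{Data-driven thresholds}

Since \eqref{kmt} and \eqref{bah} hold at all levels simultaneously, $k$ may be chosen from the
data. Let $\cK_n=\{\underline k_n,\dots,\bar k_n\}$ and $l_n=(\log\log n)^{1/2}$. Define
$\wh v_{j,k}$ from the formula for $v_j$ by replacing $\gamma_j$ with $\wh\gamma_{j,k}(\bx_0)$,
$\bH_j$ with $\wh\bbeta_j(1-k/n)$, $\omega_j$ with $\wh\omega_{s,j}$, and expectations with
sample means. Note that $v_j$ is unchanged when $\bH_j$ is rescaled. Put
$\wh s_k^{\,2}=\sum_j\wh v_{j,k}^{\,2}\wh Q_{j,k}^2$. For a confidence level $\tau\in(0,1)$, let
$z_n$ be the $\tau$-quantile of $\max_{k\in\cK_n}|B(k)|/\sqrt k$, where $B$ is a standard
Brownian motion.

For point estimation, let $\wh\psi_k\in\mathbb R^4$ have the coordinates
$\wh\gamma_{j,k}(\bx_0)$ and $\Lambda_n^{-1}\log\wh Q_{j,k}$, $j=0,1$, where
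$\Lambda_n=-\log(1-p_n)$. With $\wh v=\max_j\wh v_{j,\underline k_n}$, set
\[
\wh k=\max\big\{k\in\cK_n:\ \|\wh\psi_k-\wh\psi_{k'}\|_\infty\le7\wh v\,l_n/\sqrt{k'}\ \text{
for all }k'\in\cK_n,\ k'\le k\big\}.
\]

\begin{theorem}\label{th4}
Let Assumptions \ref{a1}--\ref{a3} and \ref{a5} hold with $r>2$, $\eta_n=0$ and
$\varepsilon_n=o_p(1/\log n)$. Suppose that $\log\underline k_n/\log\log n\to\infty$,
$\bar k_n=o(n)$, $m_n\to\infty$, $m_n\le\underline k_n^{1/2}$, $n(1-p_n)=O(1)$ and
$\Lambda_n=O(\log n)$.
\begin{enumerate}
\item If $l_n\bar k_n^{1/2}A(2\bar k_n/n)\to0$, then
\[
P\big(|\wh\Delta_k-\Delta|\le z_n\Lambda_k\wh s_k/\sqrt k\ \text{ for all }k\in\cK_n\big)\to\tau,
\]
and $z_n=O(l_n)$. The interval at any data-dependent $k\in\cK_n$ thus has asymptotic coverage at
least $\tau$.
\item Suppose that $\underline k_n=n^{o(1)}$, $\bar k_n=n^{1-o(1)}$ and
$A(\alpha)=O(\alpha^\varrho)$ for some unknown $\varrho>0$. Then
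\[
\max_j|\wh\gamma_{j,\wh k}(\bx_0)-\gamma_j|+\frac{|\wh\Delta_{\wh k}-\Delta|}{\max(Q_0,Q_1)\log n}
=O_p\Big\{\Big(\frac{\log\log n}{n}\Big)^{\varrho/(1+2\varrho)}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Under $k_n=o(n^{1/2})$, the error of the EVI estimator is of larger order than $n^{-1/4}$. Part
(ii) improves on this by a power of $n$ whenever $\varrho>1/2$. Its rate is the one that
Carpentier and Kim (2015) identified as the best adaptive rate for the EVI of a single sample.
The rule $\wh k$ follows Lepski (1990); such rules were developed for the classical Hill
estimator by Drees and Kaufmann (1998) and Boucheron and Thomas (2015). Part (i) adapts the
bandwidth-snooping correction of Armstrong and Koles\'ar (2018).
\end{remark}

\section{Two Examples}\label{s4}

\paragraph{A vanishing propensity score.}
Let $\bX=(1,X_1)^\top$ with $X_1$ uniform on $(0,1)$, and let $\pi_1(\bx)=x_1^\lambda/2$ with
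$\lambda>0$. For the true IPW weights,
\[
P(\omega_1>y)=\frac{(2/y)^{1+1/\lambda}}{2(1+\lambda)},\qquad y\ge2 .
\]
Positivity fails for every $\lambda$. For $\lambda<1$, the weights have a moment of order $r>2$,
which is enough for all the Gaussian results above. For $\lambda\ge1$, the process $\bV_{n,1}$ is
not tight. For $\lambda>1$, the vector $\omega_1\bX$ is regularly varying in the direction
$(1,0)^\top$. Theorems \ref{th1}(iv) and \ref{th3}(iii) then apply with $q=1+1/\lambda$ and
$b_k=k^{1/q}$, so the EVI estimator converges at the slower rate $k^{-1/(1+\lambda)}$. With
$w_1\equiv1$, the rate $k^{-1/2}$ and the normal limit are restored for every $\lambda$.

\paragraph{An oscillating tail.}
Let $d=1$, let $\pi_1=1/2$ be known, and for large $v$ let
\[
\beta_j(1-1/v)=v\,\{1-v^{-1/8}+v^{-1/4}\sin(v^{1/4})\}.
\]
This function is eventually strictly increasing, and it is second-order regularly varying with
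indices $(1,-1/8)$. With $k_n=\lfloor n^{1/3}\rfloor$ and $m_n=\lfloor n^{1/4}\rfloor$, the stated
hypotheses of Theorem~2 of Wang et al.\ (2026a) hold. Put $a_n=\beta_j(1-k_n/n)$ and
$\varphi_n=(n/k_n)^{1/4}$, so that $\varphi_n\sim\sqrt{k_n}$. A Taylor expansion gives
\[
\theta_n(z)=z+\sin(\varphi_n+z/4)-\sin\varphi_n+o(1).
\]
Convergence to $z$ at both $z=2\pi$ and $z=4\pi$ would force $\sin\varphi_n\to0$ and
$\cos\varphi_n\to0$. By Proposition~\ref{pr2}, the expansion in their Theorem~2 fails at
$i=k_n$. That theorem therefore needs a further condition, such as the bias condition of their
Theorem~3, and the term $ie_n(i)$ in \eqref{bah} cannot be dropped.

\section{Discussion}\label{s5}

The Gaussian theory of the IPW tail quantile score process is governed by a single integral,
$E\{1/\pi_j(\bX)\}$, and its accuracy by the higher moments of the weights. When the integral
diverges, bounded weights still give normal limits for the CEQTE. This relies on the linear
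quantile model, which alone identifies the effect at confounder values where one treatment is
never assigned. It does not extend to marginal effects without such a model.

Several questions remain. The dimension is fixed throughout. The converse for the EVI estimator
in Theorem~\ref{th3}(ii) assumes a moment of order $3/2$, whereas the converse for the score
process needs no extra moment. The intervals in Theorem~\ref{th4}(i) require negligible bias over
$\cK_n$, so they need not cover at the rate-adaptive threshold of part (ii). We have not proved
a minimax lower bound for the CEQTE, nor examined finite-sample performance.

\section*{Supplementary Materials}

\subsection*{S1\quad Conventions and known results}

We fix $j$ and drop the subscripts $j$ and $n$ where possible. Write
$\bbeta_u=\bbeta_j(1-u/n)$, and similarly $\wh\bbeta_u$. The constants $c,C$ do not depend on
$n$, $i$ or $k$. By Assumption~\ref{a1} and the randomized probability integral transform, we may
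write $Y_s=Q_{Y(T_s)|\bX_s}(1-\xi_s/n)$, where the $\xi_s$ are independent, uniform on $(0,n)$
and independent of $\cG_n$. Let $\lambda_s(\bb)$ be the value of
$nP\{Y(j)>\bx^\top\bb\mid\bX=\bx\}$ at $\bx=\bX_s$. When $T_s=j$, we have $Y_s>\bX_s^\top\bb$ if
and only if $\xi_s<\lambda_s(\bb)$. By Assumption~\ref{a2}, $\lambda_s(\bbeta_u)=u$. Hence
\[
\bS(u)=\sum_{s=1}^n\bZ_s\{\I(\xi_s<u)-u/n\},\qquad \bZ_s=\omega_s\bX_s,\qquad
\omega_s\le\|\bZ_s\|\le C\omega_s .
\]
Put $\bmu=E\bZ_1$. Besides textbook facts, we use the following results.

\begin{enumerate}[label=(F\arabic*)]
\item (U. Einmahl, 1987, 1989; Zaitsev, 1998.) Let $\boldsymbol\zeta_l$ be i.i.d.\ centered
vectors whose norms have a moment of order $r>2$, or an exponential moment, and let $g$ be the
corresponding function in Theorem~\ref{th1}(ii). They can be coupled with a Brownian motion $\bW$
of the same covariance so that $\sup_m\|\sum_{l\le m}\boldsymbol\zeta_l-\bW(m)\|/g(m)<\infty$
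almost surely.
\item (Pollard, 1990, Sections 4 and 7.) Let the $Y_s$ be independent, let $c_s,y_s,\bx_s$ be
fixed, and let $f_s(\bb)=c_s\{\I(Y_s>\bx_s^\top\bb)-\I(Y_s>y_s)\}$, with $y_s=\infty$ allowed.
If $|f_s(\bb)|\le F_s(Y_s)$ for $\bb$ in a fixed set $\mathcal B\subset\mathbb R^d$, then for
$p\ge1$,
\[
E\sup_{\bb\in\mathcal B}\Big|\sum_s\{f_s(\bb)-Ef_s(\bb)\}\Big|^p\le
C_{p,d}\,E\Big\{\sum_sF_s(Y_s)^2\Big\}^{p/2}.
\]
This is the maximal inequality for families of bounded pseudodimension.
\item (Esseen, 1968.) If $\zeta_l$ are i.i.d.\ real variables with $E\zeta_1^2=\infty$, then
$\sup_yP(|\sum_{l\le m}\zeta_l-y|\le K\sqrt m)\to0$ for every $K$.
\item Under the hypothesis of Theorem~\ref{th1}(iv), $b_m$ is regularly varying with index $1/q$,
$E\|\bZ_1\|^r<\infty$ for $r<q$, and the normalized partial sum process converges in $J_1$ to the
L\'evy process (Skorokhod, 1957; Rva\v ceva, 1962). If $\zeta_l$ are i.i.d., centered,
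nondegenerate, independent of the $\bZ_l$ and have all moments, then
$b_m^{-1}\sum_{l\le m}\zeta_l\bZ_l$ converges to a nonconstant $q$-stable vector. This follows
from the multivariate Breiman lemma (Basrak et al., 2002, Proposition A.1).
\item (Chernozhukov et al., 2014, Corollary 2.1.) If $\Xi$ is the largest absolute value of
finitely many jointly normal $\mathcal N(0,1)$ variables, then
$\sup_yP(|\Xi-y|\le t)\le4t(E\Xi+1)$.
\end{enumerate}

\subsection*{S2\quad Proofs for the score process}

\begin{proof}[Proof of Theorem~\ref{th1}]
\emph{Poisson coupling.} Let $(t_l)$ be a unit-rate Poisson process and $N(u)=\#\{l:t_l<u\}$. Let
$(\bZ'_l)$ and $(\bZ''_l)$ be sequences of independent copies of $\bZ_1$, independent of each
other and of $N$. Put $\bC(u)=\sum_{l\le N(u)}\bZ'_l-u\bmu$.

The number of $\xi_s$ below $k$ is binomial, and its law is within $k/n$ of that of $N(k)$ in
total variation (Barbour and Hall, 1984). Given this number, those $\xi_s$ are independent and
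uniform on $(0,k)$, and all the $\bZ_s$ are i.i.d.\ and independent of them. There is therefore a
coupling under which, with probability at least $1-k/n$, for all $u\le k$,
\begin{equation}\label{poi}
\bS(u)=\bC(u)-\frac un\sum_{s=1}^n(\bZ_s-\bmu),\qquad
\sum_{s=1}^n(\bZ_s-\bmu)=\mathbf d_n+\sum_{l\le n-N(k)}(\bZ''_l-\bmu),
\end{equation}
where $\mathbf d_n=\sum_{l\le N(k)}(\bZ'_l-\bmu)$. The process $\bC$ has centered i.i.d.\
increments over unit intervals, with covariance $\bSig$ when $E\omega^2<\infty$. Its oscillations
within these intervals are bounded by i.i.d.\ copies of
$O_1=\|\bmu\|+\sum_{l\le N(1)}\|\bZ'_l\|$. The variable $O_1$ has a moment of a given order, or
an exponential moment, whenever $\omega$ does.

\emph{Part (i).} Let $E\omega^2<\infty$. Donsker's theorem applies to the unit increments of
$\bC$, and the largest of the first $k$ oscillations is $o_p(\sqrt k)$. So
$k^{-1/2}\bC(k\,\cdot)$ has the stated limit. By \eqref{poi},
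$\sup_{u\le k}\|\bS(u)-\bC(u)\|=O_p(k/\sqrt n)=o_p(\sqrt k)$.

Now let $E\omega^2=\infty$. The first coordinate of $\bS(k)$ is
$(1-k/n)\sum_{\xi_s<k}\omega_s-(k/n)\sum_{\xi_s\ge k}\omega_s$. Given the $\xi_s$, the two sums
are independent, and the first has $k\{1+o_p(1)\}$ i.i.d.\ terms. By (F3),
$P\{\|\bS(k)\|\le K\sqrt k\}\to0$ for every $K$.

\emph{Part (ii), sufficiency.} Apply (F1) to the unit increments of $\bC$, and bound the
oscillations within unit intervals by the Borel--Cantelli lemma. This gives a $\bSig$-Brownian
motion $\bW$ with $\sup_{u\ge0}\|\bC(u)-\bW(u)\|/g(u)<\infty$ almost surely. Independently, apply
(F1) to $(\bZ''_l-\bmu)$ to obtain a $\boldsymbol\Gamma$-Brownian motion $\bW''$, where
$\boldsymbol\Gamma=\operatorname{Cov}(\bZ_1)$. As $g$ is concave and positive,
$(u/n)g(n)\le g(u)$ for $u\le n$. So \eqref{poi} yields
\[
\sup_{u\le k}\frac{\|\bS(u)-\bW(u)+u\boldsymbol\Theta_n\|}{g(u)}=O_p(1),\qquad
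\boldsymbol\Theta_n=\frac{\mathbf d_n+\bW''[\{n-N(k)\}_+]}{n}.
\]
Given $N$, $(\bZ'_l)$ and $\bW$, the vector $\sqrt n\,\boldsymbol\Theta_n$ is normal with mean
$\mathbf d_n/\sqrt n$ and covariance $\{1-N(k)/n\}_+\boldsymbol\Gamma$. The mean lies in the
range of $\boldsymbol\Gamma$ and is $O_p(\sqrt{k/n})$, and $N(k)/n\to0$ in probability. Hence the
law of $(\bW,\boldsymbol\Theta_n)$ is within $o(1)$, in total variation, of the law of
$(\bW,\boldsymbol\Theta'_n)$, where $\boldsymbol\Theta'_n\sim\mathcal N(\mathbf
0,\boldsymbol\Gamma/n)$ is independent of $\bW$.

The matrix $\bSig$ is positive definite by Assumption~\ref{a1}(iii). For fixed $\bth$, the
Cameron--Martin formula bounds the total variation distance between $\{\bW(u)-u\bth\}_{u\le k}$
and $\{\bW(u)\}_{u\le k}$ by $(k\bth^\top\bSig^{-1}\bth)^{1/2}$. At
$\bth=\boldsymbol\Theta'_n$, this bound has expectation $O(\sqrt{k/n})$. The law of
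$\{\bW(u)-u\boldsymbol\Theta_n\}_{u\le k}$ is thus within $o(1)$ of that of a $\bSig$-Brownian
motion. By maximal coupling, this process equals a $\bSig$-Brownian motion $\bB_n$ on $[0,k]$
with probability tending to one. This proves \eqref{kmt}.

\emph{Part (ii), necessity.} Choose $K$ so that the supremum in \eqref{kmt} is at most $K$ with
probability at least $1/2$ for all large $n$. The process $\bS$ jumps by $\bZ_s$ at $\xi_s$,
while $\bB_n$ and $g$ are continuous. On that event, therefore, $\|\bZ_s\|\le2Kg(\xi_s)$ whenever
$\xi_s<k$. Thus
\[
\frac12\le\Big[1-\frac1n\int_0^kP\{\|\bZ_1\|>2Kg(u)\}\,du\Big]^n
\le\exp\Big[-\int_0^kP\{\|\bZ_1\|>2Kg(u)\}\,du\Big].
\]
Hence $\int_0^\infty P\{\|\bZ_1\|>2Kg(u)\}\,du<\infty$, which gives the stated moment condition
for either choice of $g$.

\emph{Part (iii).} Let $\mu_1=E\omega>0$ and $h=c_1\log k$. With probability tending to one,
$n^{-1}\sum_s\omega_s\le2\mu_1$. Then every increment of the first coordinate of $\bS$ over an
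interval of length $h$ is at least $-2h\mu_1$. If $c_1$ is small and $k$ is large, an increment
of the first coordinate of $\bB_n$ over such an interval is below $-3h\mu_1$ with probability at
least $k^{-1/2}$. There are $\lfloor k/h\rfloor$ disjoint intervals, so this happens on one of
them with probability tending to one. At one of its endpoints, $\|\bS-\bB_n\|\ge h\mu_1/2$.

\emph{Part (iv).} Write $\bC(u)=\sum_{l\le N(u)}(\bZ'_l-\bmu)+\{N(u)-u\}\bmu$. By \eqref{poi},
\[
\sup_{u\le k}\Big\|\bS(u)-\sum_{l\le N(u)}(\bZ'_l-\bmu)\Big\|=O_p(\sqrt k+kb_n/n).
\]
This is $o_p(b_k)$, because $b_m$ is regularly varying with index in $(1/2,1)$ and
$n/k\to\infty$. Also $N(kt)/k\to t$ locally uniformly in probability. The claim follows from
(F4), since composition is $J_1$-continuous at continuous, strictly increasing time changes.

\emph{Both groups.} Apply the same arguments to the stacked vector
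$(\omega_1\bX^\top,\omega_0\bX^\top)^\top$. Its second moment matrix is block diagonal because
$\omega_1\omega_0=0$, so the two Brownian motions are independent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr1}]
The process $\{\I(\xi_s\le v)-v/n\}/(1-v/n)$ is a centered martingale in $v$, with variance at
most $2v/n$ for $v\le n/2$. Given $\cG_n$, multiply by $(\wh\omega_s-\omega_s)\bX_s$, sum over
$s$ and apply Doob's $L^2$ inequality. Since $r\ge2$,
$n^{-1}\sum_s(\wh\omega_s-\omega_s)^2\le\varepsilon_n^2$.
\end{proof}

\subsection*{S3\quad Proofs for the regression quantiles}

Let $\bar r=\min(r,2)$. Let $\mathcal A_n\in\cG_n$ be the event that
$n^{-1}\sum_s\wh\omega_s^r\le C_1$ and that all eigenvalues of
$n^{-1}\sum_s\wh\omega_s\bX_s\bX_s^\top$ are at least $1/C_1$. For $C_1$ large,
$P(\mathcal A_n)\to1$. For $0<L\le i$, define
\[
\Omega(i,L)=\sup_{\bb:\,\max_s|\lambda_s(\bb)-i|\le L}\Big\|\sum_s\wh\omega_s\bX_s
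\Big[\I\{\xi_s<\lambda_s(\bb)\}-\I(\xi_s<i)-\frac{\lambda_s(\bb)-i}n\Big]\Big\|.
\]

\begin{lemma}\label{l1}
Let Assumptions \ref{a1}--\ref{a3} hold.

(a) On $\mathcal A_n$, $E\{\Omega(i,L)\mid\cG_n\}\le CL^{1/\bar r}$ and
$E\{\|\wh\bS(u)-\wh\bS(v)\|\mid\cG_n\}\le C|u-v|^{1/\bar r}$.

(b) Let $m_n\to\infty$ and $\delta>0$, and let $L_i\in(0,i]$ be nonrandom. With probability
tending to one, for all integers $m_n\le i\le k_n$,
\[
\Omega(i,L_i)\le i^\delta(L_i^{1/2}+i^{1/r}),\qquad
\|\wh\bS(i)\|\le i^\delta(i^{1/2}+i^{1/r}).
\]
\end{lemma}

\begin{proof}
We condition on $\cG_n$ and work on $\mathcal A_n$. The uncentered summands of $\Omega(i,L)$ have
the envelopes $C\wh\omega_s\I(|\xi_s-i|\le L)$. By (F2), applied to each coordinate,
\begin{equation}\label{max}
E\,\Omega(i,L)^p\le C_pE\Big\{\sum_s\wh\omega_s^2\,\I(|\xi_s-i|\le L)\Big\}^{p/2}.
\end{equation}
For $p=\bar r\le2$, the right side is at most
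$C\sum_s\wh\omega_s^{\bar r}P(|\xi_s-i|\le L)\le CL$. This gives the first claim in (a). The
second follows in the same way, with the envelopes $C\wh\omega_s\I(v\le\xi_s<u)$ for $v<u$.

For (b), put $\nu=1/r+\delta/2$. The probability that some $s$ has both $\wh\omega_s>m_n^\nu$ and
$\xi_s<2\wh\omega_s^{1/\nu}$ is at most
\[
\frac2n\sum_s\wh\omega_s^{1/\nu}\I(\wh\omega_s>m_n^\nu)\le2C_1m_n^{1-r\nu}\to0 .
\]
Outside this event, $\xi_s\le2i$ implies $\wh\omega_s\le i^\nu$, for every $i\ge m_n$. Replacing
$\wh\omega_s$ by $\wh\omega_s\I(\wh\omega_s\le i^\nu)$ in $\Omega(i,L_i)$ then changes only the
centering terms, and by at most
\[
\frac{Ci}{n}\sum_s\wh\omega_s\I(\wh\omega_s>i^\nu)\le Ci^{1-(r-1)\nu}\le Ci^\nu .
\]
With the truncated weights, the sum on the right of \eqref{max} has independent terms in
$[0,i^{2\nu}]$. Its mean is at most $CL_ii^{(2-\bar r)\nu}\le C(L_i+i^{2\nu})$, because
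$L_i\le i\le i^{r\nu}$. By Rosenthal's inequality, its $L^{p/2}$ norm is at most
$C_p(L_i+i^{2\nu})$ for each $p\ge2$. The truncated version of $\Omega(i,L_i)$ therefore exceeds
$\frac12i^\delta(L_i^{1/2}+i^{1/r})$ with probability at most $C_pi^{-p\delta/2}$. Take
$p\ge4/\delta$ and sum over $i\ge m_n$. The bound for $\wh\bS(i)$ is proved in the same way, with
the envelopes $C\wh\omega_s\I(\xi_s<i)$.
\end{proof}

The next lemma is a quantitative form of the usual convexity argument (Pollard, 1991). It does
not require counting the interpolated observations, whose weights may be large.

\begin{lemma}\label{l2}
Let $\Phi$ be convex on $\mathbb R^d$, with subgradient $-\bG(\bth)$ at each $\bth$. Let $\bM$ be
symmetric with eigenvalues at least $c>0$. Suppose that $\|\bG(\bth)-\bs+\bM\bth\|\le D$ for
$\|\bth\|\le2\ell$, and that $\|\bs\|+D<c\ell$. Then $\Phi$ attains its minimum, and every
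minimizer $\wh\bth$ satisfies $\|\wh\bth\|\le\ell$ and $\|\bM\wh\bth-\bs\|\le D$.
\end{lemma}

\begin{proof}
If $\|\bth\|=\ell$, then $\bth^\top\bG(\bth)<0$, so $\Phi(t\bth)>\Phi(\bth)$ for $t>1$. Hence the
minimum is attained, and only in the ball of radius $\ell$. The subgradient inequality gives
\begin{equation}\label{mono}
(\wh\bth-\bth)^\top\bG(\bth)\ge0\quad\text{for all }\bth .
\end{equation}
Take $\bth=\wh\bth+t\bv$ with $\bv=\bs-\bM\wh\bth$ and small $t>0$. Then
$\|\bv\|^2-t\bv^\top\bM\bv\le D\|\bv\|$. Let $t\downarrow0$.
\end{proof}

Put $\bG(\bb)=\sum_s\wh\omega_s(1+\eta_s)\bX_s[\I\{\xi_s<\lambda_s(\bb)\}-i/n]$, and let $\bG_0$ be
the same sum with every $\eta_s=0$. Work on $\mathcal A_n\cap\{\max_s|\eta_s|\le\eta_n\}$, with
$\eta_n<1$. At $\tau=1-i/n$, the function \eqref{obj} is then convex with subgradient
$-\bG(\bb)$. If $\max_s|\lambda_s(\bb)-i|\le L$, then
\begin{equation}\label{G}
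\begin{split}
&\Big\|\bG_0(\bb)-\wh\bS(i)-\frac1n\sum_s\wh\omega_s\bX_s\{\lambda_s(\bb)-i\}\Big\|\le\Omega(i,L),\\
&\|\bG(\bb)-\bG_0(\bb)\|\le C\eta_n\{\|\bG_0(\bb)\|+i\}.
\end{split}
\end{equation}
The second bound holds because $\sum_s\wh\omega_s\I\{\xi_s<\lambda_s(\bb)\}$ equals the first
coordinate of $\bG_0(\bb)$ plus $(i/n)\sum_s\wh\omega_s$.

\begin{proof}[Proof of Theorem~\ref{th2}]
Choose $\kappa\in(1/\bar r,1)$ close to $1/\bar r$, and then $\delta\in(0,\kappa-1/\bar r)$ small,
so that
\[
\kappa^2\le\min(\nu_1,\nu_2),\qquad \max(\delta+\kappa/2,\ \delta+1/r,\ 2\delta)\le\nu_1 .
\]
Let $\ell_i=K\{i^\kappa+ie_n(i)\}$, with $K\ge1$ to be chosen. Until it is chosen, constants do
not depend on $K$, although the meaning of ``large $n$'' does. Note that $\ell_i/i\to0$ uniformly
in $m_n\le i\le k_n$. Write $a_i=a(i/n)$, $\bH_i=\bH(i/n)$ and $\bb=\bbeta_i+a_i\bth/i$, where
$\|\bth\|\le2\ell_i$.

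\emph{Step 1: linearizing $\lambda_s$.} Let $z_0=\bX_s^\top\bth/(i\bX_s^\top\bH_i)$. By
Assumption~\ref{a4}, for $|z|\le1/2$,
\[
\big|\bX_s^\top(\bbeta_{i(1-z)}-\bb)/a_i-(z-z_0)\bX_s^\top\bH_i\big|\le C\{z^2+e(i/n)\}.
\]
Take $z=z_0\pm\zeta$ with $\zeta=C_2\{z_0^2+e(i/n)\}$. If $C_2$ is large, the right side is at
most $c_0\zeta$ for large $n$. So $\bX_s^\top\bb$ lies between
$\bX_s^\top\bbeta_{i(1-z_0+\zeta)}$ and $\bX_s^\top\bbeta_{i(1-z_0-\zeta)}$. Since
$\lambda_s(\bbeta_u)=u$ and survival functions are monotone,
\begin{equation}\label{lam}
\Big|\lambda_s(\bb)-i+\frac{\bX_s^\top\bth}{\bX_s^\top\bH_i}\Big|\le i\zeta\le
C\{\ell_i^2/i+ie(i/n)\}.
\end{equation}
In particular, $|\lambda_s(\bb)-i|\le L_i:=C_3\ell_i\le i$ for large $n$.

\emph{Step 2: locating the minimizer.} Let $\cE_n$ be the intersection of $\mathcal A_n$, the
event $\{\max_s|\eta_s|\le\eta_n\}$, and the event of Lemma~\ref{l1}(b) for these $L_i$. Take
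$\cE_n$ empty for the finitely many $n$ that are not large. On $\cE_n$,
$\Omega(i,L_i)+\|\wh\bS(i)\|\le4i^{\delta+1/\bar r}\le i^\kappa$. By \eqref{G} and \eqref{lam},
$\|\bG_0(\bb)\|\le i$ and
\[
\|\bG(\bb)-\wh\bS(i)+\wh\bM(i)\bth\|\le D_i:=C\{\Omega(i,L_i)+\ell_i^2/i+ie_n(i)\}.
\]
The eigenvalues of $\wh\bM(i)$ are at least $1/(C_0C_1)$, and
$\|\wh\bS(i)\|+D_i\le C\{1/K+o(1)\}\ell_i$. Fix $K$ large. Lemma~\ref{l2} applies to $i/a_i$ times
\eqref{obj}, viewed as a function of $\bth$. With $\wh\bth_i=i(\wh\bbeta_i-\bbeta_i)/a_i$, it
gives, on $\cE_n$,
\begin{equation}\label{loc}
\|\wh\bth_i\|\le\ell_i,\qquad \|\bR(i)\|\le CD_i .
\end{equation}

\emph{Step 3: bounding $D_i$.} Since $2\kappa-1\le\kappa^2$, we have
$\ell_i^2/i\le C\{i^{\kappa^2}+ie_n(i)\}$. On $\cE_n$,
\[
\Omega(i,L_i)\le C\{i^{\delta+\kappa/2}+i^{2\delta}+ie_n(i)+i^{\delta+1/r}\}.
\]
By Lemma~\ref{l1}(a),
$E\{\Omega(i,L_i)\I_{\mathcal A_n}\}\le CL_i^{1/\bar r}\le C\{i^{\kappa^2}+ie_n(i)\}$. Therefore
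\begin{equation}\label{D}
D_i\I_{\cE_n}\le C\{i^{\nu_1}+ie_n(i)\},\qquad E(D_i\I_{\cE_n})\le C\{i^{\nu_2}+ie_n(i)\}.
\end{equation}
Together with \eqref{loc}, this proves \eqref{bah}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr2}]
Take $i=k$ and $\bb=\bbeta_k+a_n\bth/\sqrt k$. Suppose that \eqref{smir} holds, and fix
$K,\delta>0$. For each $z$, $\bx^\top\bth_n(z)/\bx^\top\bH\to z$ uniformly on $\cX$. Apply this to
finitely many points $z\in\delta\mathbb Z$. For large $n$ and all $\|\bth\|\le K$, the value
$\bX_s^\top\bb$ then lies between the values of $\bX_s^\top\bbeta_{k-z\sqrt k}$ at two points $z$
within $2\delta$ of $\bX_s^\top\bth/\bX_s^\top\bH$. As $\delta$ is arbitrary,
\[
\lambda_s(\bb)=k-\sqrt k\{\bX_s^\top\bth/\bX_s^\top\bH+o(1)\}
\]
uniformly in $s$ and $\|\bth\|\le K$. By Lemma~\ref{l1}(a), $\Omega(k,C\sqrt k)=O_p(k^{1/4})$. So
\eqref{G} and Proposition~\ref{pr1} give $k^{-1/2}\bG(\bb)=\bV_n(1)-\bM\bth+o_p(1)$, uniformly on
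bounded sets of $\bth$. Since $\bV_n(1)=O_p(1)$, Lemma~\ref{l2} yields \eqref{one}.

Conversely, suppose that \eqref{one} holds. We use Minty's monotonicity device. Fix $z$ and take
$\bb=\bbeta_{k-z\sqrt k}$, so that $\bth=\bth_n(z)$ and $\lambda_s(\bb)=k-z\sqrt k$. Put
$\bN_n=\bV_n(1)-z\bM\bH$ and $\boldsymbol\delta_n=\bth_n(z)-z\bH$. Since $\bM\bH=\bmu$, \eqref{G}
gives $k^{-1/2}\bG(\bb)=\bN_n+o_p(1)$. Inequality \eqref{mono} holds for any minimizer of a convex
function. Combined with \eqref{one}, it gives
\[
\boldsymbol\delta_n^\top\{\bN_n+o_p(1)\}\le\bN_n^\top\bM^{-1}\bN_n+o_p(1).
\]
Suppose that $\|\boldsymbol\delta_n\|\ge c>0$ and
$\boldsymbol\delta_n/\|\boldsymbol\delta_n\|\to\bv$ along a subsequence. The weak limit $\bN$ of
$\bN_n$ then satisfies $\bv^\top\bN\le c^{-1}\bN^\top\bM^{-1}\bN$ almost surely. This inequality
fails on a neighborhood of $t\bv$ for small $t>0$, whereas $\bN$ is normal with positive definite
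covariance. Hence $\boldsymbol\delta_n\to\mathbf 0$.
\end{proof}

\subsection*{S4\quad Proofs for the EVI and CEQTE estimators}

Assumption~\ref{a5} implies Assumption~\ref{a4} with $a(\alpha)=\gamma\alpha^{-\gamma}$,
$\bH(\alpha)=\bH$ and $e(\alpha)=CA(2\alpha)$. The matrix $\wh\bM=\wh\bM(i)$ is now free of $i$
and converges in probability to $\bM$. Put $\wh\bc(\bx)=\gamma\wh\bM^{-1}\bx/\bx^\top\bH$. We have
\begin{equation}\label{H}
(i/n)^\gamma\wh\bbeta_i=\bH+\gamma\wh\bth_i/i+O\{A(i/n)\}.
\end{equation}
Recall that $D_i$ dominates both $\ell_i^2/i$ and $iA_n(i)$. On $\cE_n$, \eqref{loc} and \eqref{H}
show that all fitted quantiles are positive and that
\[
\log\bx^\top\wh\bbeta_i=\log\bx^\top\bH+\gamma\log(n/i)+\wh\bc(\bx)^\top\wh\bS(i)/i+O(D_i/i).
\]
Here and below, $O(\cdot)$ has a nonrandom constant, uniform in $\bx\in\cX$, $i$ and $k$. Write
$m=m_n$ and $\Psi_k(f)=\sum_{i=m}^k\{f(i)/i-f(k)/k\}$. Since
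$|\sum_{i=m}^k\log(k/i)-J_k|\le\log k$, we obtain
\begin{align}
J_k\{\wh\gamma_k(\bx)-\gamma\}&=\wh\bc(\bx)^\top\Psi_k(\wh\bS)
+O\Big(\log k+D_k+\sum_{i=m}^k\frac{D_i}i\Big),\label{gam}\\
\log(\wh Q_k/Q)&=\Lambda_k\{\wh\gamma_k(\bx_0)-\gamma\}+\wh\bc(\bx_0)^\top\wh\bS(k)/k+O(D_k/k).
\label{Q}
\end{align}
The second line requires $\Lambda_k\ge0$, and uses Assumption~\ref{a5} at $\alpha=1-p_n\le k/n$.

Let $f^*(k)=\int_0^kf(u)\,du/u-f(k)$. Then
\begin{equation}\label{disc}
\|\Psi_k(f)-f^*(k)\|\le\int_0^m\frac{\|f(u)\|}u\,du
+\sum_{i=m}^k\int_{i-1}^i\Big\|\frac{f(u)}u-\frac{f(i)}i\Big\|\,du+\frac mk\|f(k)\|.
\end{equation}
Suppose that $f(0)=\mathbf 0$ and $E\|f(u)-f(v)\|\le C|u-v|^{1/\bar r}$. The three terms then have
expectations at most $Cm^{1/\bar r}$, $C\log k$ and $Cm^{1/\bar r}$. Finally, direct integration
gives
\[
\wh\bS^*(k)=\sum_s\wh\omega_s\bX_s\,\phi(\xi_s/k),\qquad \phi(t)=\{\log(1/t)-1\}\I(t<1),
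\]
and likewise for $\bS^*(k)$. Note that $\int_0^1\phi=0$ and $\int_0^1\phi^2=1$.

\begin{proof}[Proof of Theorem~\ref{th3}]
Combine \eqref{gam}, the second bound in \eqref{D}, \eqref{disc} and Lemma~\ref{l1}(a). Uniformly
in $\bx\in\cX$,
\begin{equation}\label{master}
J_k\{\wh\gamma_k(\bx)-\gamma\}=\wh\bc(\bx)^\top\wh\bS^*(k)+O_p\{k^{\nu_2}+m^{1/\bar r}+kA_n(k)\}.
\end{equation}
Also $J_k/k\to1$. Given $\xi_s<k$, the variable $\log(k/\xi_s)$ is standard exponential. So
$\bS^*(k)$ has the law of
\begin{equation}\label{rs}
\sum_{l\le N_n}(E_l-1)\bZ_l ,
\end{equation}
where the $E_l$ are standard exponential, $N_n$ is binomial$(n,k/n)$, and all these variables are
independent. We have $N_n/k\to1$ in probability.

(i) Take $\nu_2<1/2$. The remainder in \eqref{master} is $o_p(\sqrt k)$, and
$E\{\|\wh\bS^*(k)-\bS^*(k)\|^2\mid\cG_n\}\le Ck\varepsilon_n^2$. The central limit theorem for
\eqref{rs}, with the two groups stacked, gives the first claim. The last two terms of \eqref{Q}
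are $O_p(k^{-1/2})$. The conditions on $\Lambda_k$ therefore give
\[
\sqrt k(\wh Q_{j,k}/Q_j-1)/\Lambda_k=\sqrt k\{\wh\gamma_{j,k}(\bx_0)-\gamma_j\}+o_p(1).
\]
The ratios $Q_j/s_n$ are bounded. Along any subsequence on which they converge, the normalized
CEQTE error tends to $\mathcal N(0,1)$. This proves the second claim.

(ii) Take $r=3/2$ and $\nu_2\in(4/9,1/2)$. The remainder in \eqref{master} is again
$o_p(\sqrt k)$. By (F3), applied to the first coordinate of \eqref{rs},
$\|\bS^*(k)\|/\sqrt k\to\infty$ in probability. As $\cX$ spans $\mathbb R^d$, with probability
tending to one we have $\sup_{\bx}|\wh\bc(\bx)^\top\bv|\ge c\|\bv\|$ for all $\bv$. The claim
follows.

(iii) Take $r\in(\sqrt q,q)$ and $\nu_2\in(1/r^2,1/q)$. The remainder in \eqref{master} is
$o_p(b_k)$. By (F4) and \eqref{rs}, $\bS^*(k)/b_k$ converges to a nonconstant $q$-stable vector.
The last two terms of \eqref{Q} are $O_p(b_k/k)$, by Theorem~\ref{th1}(iv) and \eqref{D}. Both
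claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
Apply Theorems \ref{th1}(ii) and \ref{th2} with $k_n=\bar k_n$ and $\nu_1<1/2$. Let $\bB_0,\bB_1$
be the resulting independent Brownian motions. We have $\bB_j^*(k)=\int\phi(u/k)\,d\bB_j(u)$ and
$\int\phi(u/k)\phi(u/k')\,du=k\wedge k'$. So $\bB_j^*$ is again a $\bSig_j$-Brownian motion, as
for the classical Hill process (Mason and Turova, 1994).

All estimates below are uniform in $k\in\cK_n$. Every negative power of $\underline k_n$ is
smaller than every negative power of $\log n$. For a standard Brownian motion $B$, the variable
$\max_{1\le k\le n}|B(k)|/\sqrt k$ has expectation $O(l_n)$, by the reflection principle on dyadic
blocks. By the law of the iterated logarithm, it is at most $3l_n/2$ with probability tending to
one.

\emph{A uniform expansion.} Summing the bound of Proposition~\ref{pr1} over dyadic blocks gives
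\[
\max_{1\le i\le\bar k_n}\|\wh\bS_j(i)-\bS_j(i)\|/\sqrt i=O_p(\varepsilon_n\sqrt{\log n})=o_p(1/l_n).
\]
With \eqref{kmt}, this shows that $\Psi_k(\wh\bS_j-\bB_j)=o_p(\sqrt k/l_n)$ and
$\wh\bS_j(k)=O_p(l_n\sqrt k)$. The first two terms in \eqref{disc} are nondecreasing in $k$, and
$m\le\sqrt k$. Hence
\[
\Psi_k(\bB_j)-\bB_j^*(k)=O_p(\sqrt m+\log n)=o_p(\sqrt k/l_n).
\]
Moreover, $\wh\bc_j-\bc_j=O_p(\varepsilon_n+n^{-1/2})$ and $J_k/k=1+O(k^{-1/2}\log k)$. Insert
these estimates and the first bound of \eqref{D} into \eqref{gam}. On $\cE_n$,
\begin{equation}\label{unif}
\sqrt k\{\wh\gamma_{j,k}(\bx_0)-\gamma_j\}=\frac{\bc_j(\bx_0)^\top\bB_j^*(k)}{\sqrt k}
+o_p(1/l_n)+O\{\sqrt kA(2k/n)\}.
\end{equation}
We have $\Lambda_k\ge\log\underline k_n-C$, so $\Lambda_k/l_n^2\to\infty$. By \eqref{Q}, the
quantity $\sqrt k\log(\wh Q_{j,k}/Q_j)/\Lambda_k$ has the same expansion \eqref{unif}.

(i) The last term of \eqref{unif} is now $o(1/l_n)$. By \eqref{unif}, \eqref{H} and \eqref{loc},
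the quantities $\wh\gamma_{j,k}(\bx_0)-\gamma_j$, $\log(\wh Q_{j,k}/Q_j)$ and
$(k/n)^{\gamma_j}\wh\bbeta_j(1-k/n)-\bH_j$ are all $o_p(1/\log n)$. The sample version of
$\bSig_j$ has error $O_p(\varepsilon_n+n^{-c})$, because $r>2$. Thus
$\wh s_k/s_n=1+o_p(1/\log n)$, and
\[
\frac{\sqrt k(\wh\Delta_k-\Delta)}{\Lambda_k\wh s_k}=\frac{B(k)}{\sqrt k}+o_p(1/l_n),\qquad
B=\frac{Q_1\bc_1(\bx_0)^\top\bB_1^*-Q_0\bc_0(\bx_0)^\top\bB_0^*}{s_n}.
\]
Here $B$ is a standard Brownian motion. By (F5), a perturbation of size $o_p(1/l_n)$ changes the
distribution function of $\max_{k\in\cK_n}|B(k)|/\sqrt k$ by $o(1)$, uniformly. This gives the
coverage statement, and Markov's inequality gives $z_n=O(l_n)$.

(ii) Let $v=\max_jv_j$, and let $\psi$ have the coordinates $\gamma_j$ and
$\Lambda_n^{-1}\log Q_j$. Since $\Lambda_k\le\Lambda_n$, the two expansions show that, with
probability tending to one,
\[
\|\wh\psi_k-\psi\|_\infty\le2vl_n/\sqrt k+C(k/n)^\varrho\quad\text{for all }k\in\cK_n .
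\]
Together with \eqref{H} and \eqref{loc}, this also gives $\wh v\to v$ in probability. Put
$k^*=\lfloor c(n^{2\varrho}l_n^2)^{1/(1+2\varrho)}\rfloor$, which lies in $\cK_n$ for large $n$.
For small $c$, the bound above is at most $3vl_n/\sqrt k$ whenever $k\le k^*$. With probability
tending to one, therefore,
\[
\|\wh\psi_{k^*}-\wh\psi_{k'}\|_\infty\le6vl_n/\sqrt{k'}\le7\wh v\,l_n/\sqrt{k'}
\quad\text{for all }k'\in\cK_n,\ k'\le k^* .
\]
Then $\wh k\ge k^*$, and the definition of $\wh k$ gives
\[
\|\wh\psi_{\wh k}-\psi\|_\infty\le(7\wh v+3v)\,l_n/\sqrt{k^*}
=O_p\{(l_n^2/n)^{\varrho/(1+2\varrho)}\}.
\]
Since $\Lambda_n=O(\log n)$, exponentiating gives the stated bound for $\wh Q_{j,\wh k}/Q_j-1$,
and hence for $\wh\Delta_{\wh k}$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Armstrong, T. B. and Koles\'ar, M. (2018). A simple adjustment for bandwidth snooping.
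\emph{Rev. Econ. Stud.} 85, 732--765.
\item Avella-Medina, M., Davis, R. and Samorodnitsky, G. (2025). Estimating quantile treatments
without strict overlap. arXiv:2506.18215.
\item Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. \emph{Math. Proc.
Cambridge Philos. Soc.} 95, 473--480.
\item Basrak, B., Davis, R. A. and Mikosch, T. (2002). Regular variation of GARCH processes.
\emph{Stochastic Process. Appl.} 99, 95--115.
\item Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity.
\emph{Electron. J. Stat.} 9, 2751--2792.
\item Carl, D. L., Padoan, S. A. and Rizzelli, S. (2026). Tail-based treatment effects under
general domains of attraction: an integrated asymptotic framework. arXiv:2612.21045.
\item Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the
tail coefficient. \emph{Statist. Sinica} 25, 1133--1144.
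\item Chernozhukov, V. (2005). Extremal quantile regression. \emph{Ann. Statist.} 33, 806--839.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest,
adaptive confidence bands. \emph{Ann. Statist.} 42, 1787--1818.
\item de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\item Deuber, D., Li, J., Engelke, S. and Maathuis, M. H. (2024). Estimation and inference of
extremal quantile treatment effects for heavy-tailed distributions. \emph{J. Amer. Statist.
Assoc.} 119, 2206--2216.
\item Drees, H. and Kaufmann, E. (1998). Selecting the optimal sample fraction in univariate
extreme value estimation. \emph{Stochastic Process. Appl.} 75, 149--172.
\item Einmahl, J. H. J. (1997). Poisson and Gaussian approximation of weighted local empirical
processes. \emph{Stochastic Process. Appl.} 70, 31--58.
\item Einmahl, U. (1987). Strong invariance principles for partial sums of independent random
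vectors. \emph{Ann. Probab.} 15, 1419--1440.
\item Einmahl, U. (1989). Extensions of results of Koml\'os, Major, and Tusn\'ady to the
multivariate case. \emph{J. Multivariate Anal.} 28, 20--68.
\item Esseen, C. G. (1968). On the concentration function of a sum of independent random
variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 290--308.
\item Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse
weight estimation. \emph{Econometrica} 78, 2021--2042.
\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general
conditions. \emph{Ann. Statist.} 26, 755--770.
\item Koml\'os, J., Major, P. and Tusn\'ady, G. (1975, 1976). An approximation of partial sums of
independent RV's, and the sample DF, I and II. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131, and
34, 33--58.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise.
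\emph{Theory Probab. Appl.} 35, 454--466.
\item Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. \emph{J.
Amer. Statist. Assoc.} 115, 1851--1860.
\item Mason, D. M. (1988). A strong invariance theorem for the tail empirical process. \emph{Ann.
Inst. H. Poincar\'e Probab. Statist.} 24, 491--506.
\item Mason, D. M. and Turova, T. S. (1994). Weak convergence of the Hill estimator process. In
\emph{Extreme Value Theory and Applications}. Kluwer.
\item Pollard, D. (1990). \emph{Empirical Processes: Theory and Applications}. IMS.
\item Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators.
\emph{Econometric Theory} 7, 186--199.
\item Rva\v ceva, E. L. (1962). On domains of attraction of multi-dimensional distributions.
\emph{Select. Transl. Math. Statist. Probab.} 2, 183--205.
\item Skorokhod, A. V. (1957). Limit theorems for stochastic processes with independent
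increments. \emph{Theory Probab. Appl.} 2, 138--171.
\item Smirnov, N. V. (1952). Limit distributions for the terms of a variational series.
\emph{Amer. Math. Soc. Transl.} 67.
\item Wang, H. J., Li, D. and He, X. (2012). Estimation of high conditional quantiles for
heavy-tailed distributions. \emph{J. Amer. Statist. Assoc.} 107, 1453--1464.
\item Wang, X., Cai, J.-J., Wang, H. J., Shi, J. Q. and Tang, Y. (2026a). Causal inference for
heterogeneous extreme quantiles with heavy-tailed outcomes. arXiv:2609.03933.
\item Wang, Y., Ji, J. and Chen, L. (2026b). Estimation of extreme conditional quantile treatment
effects. arXiv:2612.25722.
\item Wooldridge, J. M. (2007). Inverse probability weighted estimation for general missing data
problems. \emph{J. Econometrics} 141, 1281--1301.
\item Zaitsev, A. Yu. (1998). Multidimensional version of the results of Koml\'os, Major and
Tusn\'ady for vectors with finite exponential moments. \emph{ESAIM Probab. Stat.} 2, 41--108.
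\item Zhang, T., Wu, F. and Gao, J. (2026). A generative high quantile homogeneity test using
Bahadur representation for heteroskedastic high quantile regression of tail dependent time
series. arXiv:2605.10915.
\item Zhang, Y. (2018). Extremal quantile treatment effects. \emph{Ann. Statist.} 46, 3707--3740.
\end{list}}

\end{document}
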